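# Anytime Fairness with the Fewest Interruptions in Combinatorial MABs: An Exact Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how often a black-box learner for a Combinatorial Multi-Armed Bandit (CMAB) must be interrupted to keep it fair. Each round pulls $K$ of $N$ arms, and arm $i$ must have at least $\lfloor r_it\rfloor$ pulls at every time $t$. We compare the number of fairness rounds inserted online with the fewest that would have sufficed in hindsight. For $N\ge 3K$ and positive quotas $r_i\le (K-1)/(N-1)$, we prove that the optimal competitive ratio is exactly

$$\Gamma=1+\frac{N-K}{\sigma}\left(1-\frac{1}{\mathbb E[e^{\sigma\tau}]}\right),\qquad \sigma=K-\sum_i r_i .$$

Here $\tau$ is the $(K-1)$-st smallest of independent exponential variables with rates $1-r_i$, omitting one arm of least quota. A deterministic framework, `Stock-CMAB`, attains $\Gamma$ and is fair from the first round. No randomized framework does better. The ratio has order $\min\{K,N/\sigma\}$, which is $\sqrt N$ when $K$ is near $\sqrt N$. We also show that the natural rule of serving the $K$ most deprived arms need not have any finite ratio.

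## KEYWORDS

Combinatorial Multi-Armed Bandits; Fairness; Competitive Analysis; Scheduling

## 1 INTRODUCTION

In a CMAB problem, a learner repeatedly chooses a set of arms and tries to collect as much reward as the best set would. When the arms are workers or advertisers, the platform may also owe each of them a minimum share of the rounds. *Anytime fairness* [11] asks that these shares be respected at every time.

Pokhriyal, Jain, Ghalme and Aggarwal [12] showed how to add this guarantee to an arbitrary CMAB learner. Their framework, `Fair-CMAB`, pauses the learner during designated *fairness rounds*. A makespan formula sets the fraction of such rounds to $\eta=\max\{\sum_i r_i/K,\ \max_i r_i\}$, and the learner's approximation factor is multiplied by $1-\eta$.

This calculation gives no credit for the learner's own pulls. A randomized or contextual learner may meet most of the quotas unaided, and then few interruptions are needed. How close can a framework come to the minimum, when it cannot foresee what the learner will do?

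The difficulty comes from pulling several arms at once. When one arm falls behind, the round that helps it has $K-1$ further places. In hindsight they should go to the arms that the learner will neglect later. Online, the framework has to guess. Our contributions are as follows.

1. We introduce `Stock-CMAB`, which is fair in every round and $\Gamma$-competitive against every learner (Theorem 1). For $K\ge2$ and $N\ge3K$, this covers every quota vector allowed in [12].
2. We prove a matching lower bound for each such quota vector, also for randomized frameworks (Theorem 2).
3. We derive a regret bound that keeps the learner's full approximation factor and charges for the unfairness of its actual trajectory (Theorem 3).
4. We show that the deficit rule used as a baseline in [12] can interrupt infinitely often when a bounded number of interruptions would suffice (Theorem 4).

## 2 RELATED WORK

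We review fairness in bandits first, and then the online problems closest to ours.

### 2.1 Fairness in Stochastic and Combinatorial Bandits

Patil et al. [11] give a black-box framework with anytime guarantees for $K=1$. It intervenes only when an arm is behind. Pokhriyal et al. [12] treat general $K$ with a fixed timetable. They also test an extension of [11], called `Fair-CMAB`-delayed, and note that it lacks guarantees. Li et al. [7], Liu et al. [8] and Steiger et al. [14] build quotas into particular semi-bandit learners. Sharma et al. [13] study merit-based exposure under full-bandit feedback. To our knowledge, no earlier work analyzes the interruptions of a combinatorial learner against the hindsight optimum.

### 2.2 Online Covering and Scheduling

Our problem resembles online covering [1, 3] with the $K$-subsets as the available sets. The general fractional guarantee there is logarithmic in the number of sets, which gives $O(K\log(eN/K))$. Square-root ratios appear in universal set cover [5]. Neither model includes the feature that each fairness round also raises the requirement of every arm. Chen et al. [4] found an exact competitive ratio against the makespan formula of McNaughton [10], for a different problem in which whole jobs arrive in a list.

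We borrow two scheduling tools: proportionate-fair schedules [2], and greedy rounding with a quadratic invariant from cup games [6]. See [9] for recent work on such rounding problems. Slicing demand into unit levels is also a standard device. The new ingredient is the rule that fills a level, together with the adversary that matches it.

## 3 PROBLEM FORMULATION

There are $N$ arms, and each round pulls exactly $K$ of them, where $2\le K<N$. A learner proposes $K$-sets $A_1,A_2,\dots$. After seeing $A_s$, a *framework* may insert fairness rounds with $K$-sets of its own choice, and it then plays $A_s$. As in [12], the learner is paused during fairness rounds and receives no feedback from them. In a stochastic bandit, the law of its proposals therefore does not depend on the framework.

For a vector $v$ we write $v(J)=\sum_{i\in J}v_i$, and $J+i$ means $J\cup\{i\}$.

### 3.1 Fairness Requirement

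The quotas satisfy $0<r_i<1$ and $\sigma=K-\sum_ir_i>0$. Arm 1 has the least quota. Put

$$w_i=1-r_i,\qquad M=N-K,\qquad W=\sum_iw_i=M+\sigma .$$

Let $n_{i,t}$ count the pulls of arm $i$ in the first $t$ rounds.

**Definition 1 (Fair schedule).** *A sequence of $K$-sets is fair if $n_{i,t}\ge\lfloor r_it\rfloor$ for all $i$ and $t$.*

Suppose that $s$ proposals and $F$ fairness rounds have been played, and that $m_i$ of the fairness rounds contained $i$. The *debt* and the *stock* of arm $i$ are

$$d_i(s)=r_is-|\{s'\le s:i\in A_{s'}\}|,\qquad y_i=m_i-r_iF .$$

Its *surplus* $n_{i,t}-r_it$ equals $y_i-d_i(s)$, so fairness means

$$y_i>d_i(s)-1. \tag{1}$$

A fairness round raises $y_i$ by $w_i$ if it pulls $i$, and lowers it by $r_i$ otherwise. In particular, $\sum_iy_i=\sigma F$.

### 3.2 Competitive Ratio

Let $F(s)$ be the number of fairness rounds played before $A_s$. Let $\mathrm{OPT}(s)$ be the fewest sets whose insertion makes $A_1,\dots,A_s$ fair.

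**Definition 2 ($\gamma$-competitive framework).** *A framework is $\gamma$-competitive if its schedule is always fair and there is a constant $B$, which may depend on $N,K,r$, such that*

$$\mathbb E[F(s)]\le\gamma\,\mathrm{OPT}(s)+B$$

*for every fixed sequence of proposals and every $s$.*

We determine the optimal $\gamma$ under the following condition.

**Condition (C).** *Every quota is at most $(K-1)/(N-1)$. In addition, either $N\ge3K$, or $N\ge2K$ and all quotas are equal.*

With $\omega=M/(N-1)$, the first part says that $w_i\ge\omega$ for all $i$. It is implied by the assumption $r_i<1/(2\lceil N/K\rceil)$ of [12].

## 4 `STOCK-CMAB`: A FRAMEWORK THAT CREDITS THE LEARNER

The framework builds stock in *levels* $h=1,2,\dots$, each worth $w_i$ units to arm $i$. An arm *requests* a level when its debt reaches that level. The framework then fills the level for this arm, and uses the spare places to fill part of the same level for the others. It remains to decide how much each of them receives.

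*Connection to Exponential Clocks:* Assume $N\ge2K$, and give arm $i$ an independent exponential clock of rate $w_i$. For $|J|\le K$, let $\tau_J$ be the first time at which $K-|J|$ clocks outside $J$ have rung. Define

$$Z(J)=\mathbb E[e^{\sigma\tau_J}],\qquad a(J)=M-w(J)=w([N]\setminus J)-\sigma .$$

Then $Z(J)=1$ for $|J|=K$. For $|J|<K$ we have $a(J)\ge N-2K+1>0$, and conditioning on the first ring gives

$$a(J)Z(J)=\sum_{i\notin J}w_iZ(J+i). \tag{2}$$

Slowing a clock can only delay an order statistic. Hence, for $k,l\notin J$,

$$w_l\ge w_k\ \Longrightarrow\ Z(J+l)\ge Z(J+k). \tag{3}$$

In particular, $Z^*=Z(\{1\})$ is the largest value of $Z$ on a singleton. The ratio in the abstract is

$$\Gamma=1+\frac M\sigma\Big(1-\frac1{Z^*}\Big)=\frac W\sigma-c,\qquad\text{where } c=\frac{M}{\sigma Z^*}.$$

For $|J|<K$ and $i\notin J$, put $D_i(J)=Z(J)-Z(J+i)$. Equation (2) is equivalent to

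$$\sum_{i\notin J}w_iD_i(J)=\sigma Z(J). \tag{4}$$

*Filling a level.* Let $b=1/(\omega Z^*)$, so that $c\sigma=bM\omega$. When the arms in $J$ have requested a level, the unfilled fraction, or *gap*, of arm $k$ is $g_k(J)=0$ for $k\in J$. For $k\notin J$ it is

$$g_k(J)=\begin{cases}1,&J=\emptyset,\\ c\,D_k(J),&1\le|J|<K,\\ b,&|J|\ge K.\end{cases}$$

A new request from $i\notin J$ is allotted the duration

$$p(J,i)=\begin{cases}W/\sigma-cZ(\{i\}),&J=\emptyset,\\ g_i(J),&J\ne\emptyset.\end{cases}$$

A *rate vector* is a point of $[0,1]^N$ whose coordinates sum to $K$. For this duration, the framework plans to use any rate vector $x$ with

$$x_k\ge r_k+w_k\,\frac{g_k(J)-g_k(J+i)}{p(J,i)}\qquad\text{for all }k. \tag{5}$$

Lemma 5 shows that one exists.

## 5 THE ALGORITHM: `STOCK-CMAB`

The algorithm keeps a *plan*, which is a piecewise constant rate vector on an interval $[0,\Phi]$. Each request appends one segment. Each completed unit interval becomes one fairness round through Algorithm 1. A warm-up, given in Lemma 2, creates enough stock to absorb the rounding errors. The time horizon is never used.

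**Algorithm 1** ROUND$(x)$

The error vector $e$ starts at $0$ and persists between calls.

1. Set $v=e+x$, and let $S$ index the $K$ largest coordinates of $v$.
2. Set $e=v-\mathbf 1_S$ and return $S$.

**Algorithm 2** `Stock-CMAB`

1. Play the warm-up of Lemma 2 with $Q=N/2+2$.
2. Start with an empty plan and $J_h=\emptyset$ for all $h\ge1$.
3. For $s=1,2,\dots$:
   - Obtain $A_s$ and compute the debts $d_i(s)$.
   - While some arm $i$ and level $h\le\lceil(d_i(s)-1)/w_i\rceil$ have $i\notin J_h$, append a segment of length $p(J_h,i)$ satisfying (5) with $J=J_h$, and add $i$ to $J_h$.
   - For each integer interval $[u-1,u]$ inside the plan that has not been played, in order, play ROUND of its average rate vector.
   - Play $A_s$ and return the feedback to the learner.

## 6 THEORETICAL ANALYSIS

We begin with the guarantee of the algorithm.

**Theorem 1.** *Under Condition (C), `Stock-CMAB` is fair in every round, and $F(s)\le\Gamma\cdot\mathrm{OPT}(s)+O(N^2/\sigma)$ for every sequence of proposals and every $s$.*

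The proof rests on five lemmas. The first two are the borrowed tools, and they do not need Condition (C).

**Lemma 1.** *On any sequence of rate vectors, Algorithm 1 keeps $|e_i|\le N/2$ for all $i$.*

*Proof.* Let $q(j)=j(N-j)/2$. We show by induction that $e(J)\le q(|J|)$ for every $J$. Since $\sum_ie_i=0$, singletons and their complements then give the claim.

Consider a call returning $S$. If $J\subseteq S$ or $S\subseteq J$, then $x(J)\le|J\cap S|$, so $e(J)$ does not increase. Otherwise, let $\alpha=|S\setminus J|\ge1$ and $\lambda=|J\setminus S|\ge1$. Coordinates of $v$ in $J\setminus S$ are at most those in $S\setminus J$. Therefore

$$v(J)\le\frac{\alpha\,v(J\cap S)+\lambda\,v(J\cup S)}{\alpha+\lambda}.$$

By induction, $v(J\cap S)\le q(|J|-\lambda)+|J\cap S|$ and $v(J\cup S)\le q(|J|+\alpha)+K$. Since $K=|J\cap S|+\alpha$, the new error satisfies

$$v(J)-|J\cap S|\le q(|J|)-\frac{\alpha\lambda}2+\frac{\alpha\lambda}{\alpha+\lambda}\le q(|J|).\qquad\square$$

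We will often use the rate vector $x^0$ with $x_i^0=r_i+\sigma w_i/W\in(r_i,1)$.

**Lemma 2.** *For every $Q\ge0$, some fair sequence of $\lceil 2N(Q+1)/(\sigma\min_iw_i)\rceil$ sets leaves every arm with surplus at least $Q$.*

*Proof.* Choose a rational rate vector $x\in(0,1)^N$ so close to $x^0$ that $x_i-r_i\ge\sigma w_i/(2N)$ for all $i$. Baruah et al. [2] prove that every rational rate vector in $(0,1)^N$ admits a sequence of $K$-sets with $|n_{i,t}-x_it|<1$ for all $i,t$. The surplus at time $t$ then exceeds $(x_i-r_i)t-1$, which gives both claims. $\square$

The next three lemmas assume Condition (C). For $|J|=K-1$ and $i\notin J$, equation (2) and the bounds $w_j\ge\omega$ give

$$D_i(J)=\frac{\sigma}{a(J)},\qquad a(J)\le M-(K-1)\omega=M\omega. \tag{6}$$

For $|J|\le K-2$ and distinct $i,k\notin J$, let $D_{ik}(J)=D_i(J)-D_i(J+k)$. This quantity is symmetric in $i$ and $k$.

**Lemma 3.** *$D_i(J)>0$ and $D_{ik}(J)\ge0$ wherever they are defined.*

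*Proof.* Let $|J|\le K-2$. Subtract (2) at $J+i$ from (2) at $J$, using $a(J+i)=a(J)-w_i$. This yields

$$a(J)D_i(J)=\sum_{j\notin J+i}w_jD_i(J+j). \tag{7}$$

Positivity of $D_i$ follows from (6) by downward induction on $|J|$.

If $|J|=K-2$, then $a(J)D_i(J+k)=w_kD_i(J+k)+\sigma$ by (6). Subtracting this from (7) gives

$$a(J)D_{ik}(J)=\sigma\Big(\sum_{j\notin J+i+k}\frac{w_j}{a(J+j)}-1\Big).$$

The sum has $M$ terms, each at least $\omega/(M\omega)$. Hence $D_{ik}(J)\ge0$.

If $|J|\le K-3$, subtracting (7) at $J+k$ from (7) at $J$ gives

$$a(J)D_{ik}(J)=\sum_{j\notin J+i+k}w_jD_{ik}(J+j).$$

Downward induction completes the proof. $\square$

**Lemma 4.** *$cD_k(\{i\})\le1$ for all $k\ne i$.*

*Proof.* We claim that

$$w_lD_l(J)\ge\omega D_k(J)\qquad\text{for }1\le|J|<K\text{ and }k,l\notin J. \tag{8}$$

Summing (8) over the $N-1$ arms $l\notin J=\{i\}$ and applying (4) gives $MD_k(\{i\})\le\sigma Z(\{i\})\le\sigma Z^*$, which is the lemma.

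If $w_l\le w_k$, then $D_l(J)\ge D_k(J)$ by (3), and (8) follows. This settles equal quotas. We may therefore assume $N\ge3K$ and $\delta=w_l-w_k>0$. Since $w_l\le1$, we have $(1-\delta)w_l\ge w_k\ge\omega$. It thus suffices to prove

$$D_l(J)\ge\theta_{|J|}D_k(J),\qquad\text{where }\theta_j=1-\frac{\delta(K-1-j)}K\in[1-\delta,1].$$

For $|J|=K-1$ this is an equality by (6). For smaller $J$, equation (7) can be rewritten as

$$a(J+k)D_l(J)=\sum_{j\notin J+k+l}w_jD_l(J+j)-w_kD_{kl}(J),$$

$$a(J+l)D_k(J)=\sum_{j\notin J+k+l}w_jD_k(J+j)-w_lD_{kl}(J).$$

Let $\theta=\theta_{|J|+1}$. The induction hypothesis, the inequality $w_k\le\theta w_l$ and Lemma 3 show that the first right-hand side is at least $\theta$ times the second. Also $a(J+l)=a(J+k)-\delta$ and $a(J+k)\ge N-2K+1>K$. Consequently

$$D_l(J)\ge\theta(1-\delta/K)D_k(J)\ge\theta_{|J|}D_k(J).\qquad\square$$

**Lemma 5.** *For $i\notin J$, write $\Delta_k=g_k(J)-g_k(J+i)$ and $p=p(J,i)$.*

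*(a) We have $0\le\Delta_k\le p$ for all $k$, and $\sum_kw_k\Delta_k\le\sigma p$. Hence a rate vector satisfying (5) exists, and it has $x\ge r$.*

*(b) Any $j$ requests at one level, where $0\le j\le N$, have total duration at most $\Gamma+b(j-K)$.*

*Proof.* (a) There are four cases. In the last three, $\Delta_i=p$.

- If $J=\emptyset$, then $0\le\Delta_k\le1$ by Lemmas 3 and 4, and $p\ge W/\sigma-cZ^*=1$. By (4), $\sum_kw_k\Delta_k=W-c\sigma Z(\{i\})=\sigma p$.
- If $1\le|J|\le K-2$, then for $k\notin J+i$, Lemma 3 gives $\Delta_k=cD_{ik}(J)\in[0,cD_i(J)]=[0,p]$. By (4), $\sum_kw_k\Delta_k=c\sigma(Z(J)-Z(J+i))=\sigma p$.
- If $|J|=K-1$, then by (6) every gap outside $J$ equals $p=c\sigma/a(J)\ge b$. So $\Delta_k=p-b\in[0,p]$ for the $M$ arms outside $J+i$. Moreover, $\sum_kw_k\Delta_k\le c\sigma Z(J)-bM\omega=c\sigma(Z(J)-1)=\sigma p$.
- If $|J|\ge K$, only the gap of $i$ changes. Here $\sigma=W-M\ge w_i+(N-1)\omega-M=w_i$, as required.

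The right-hand sides of (5) therefore lie in $[r_k,1]$ and sum to at most $K$. They can be raised to a rate vector.

(b) The first $K$ durations telescope to $W/\sigma-c=\Gamma$, whichever arms make the requests. Every later duration equals $b$.

Each of the first $K$ durations is at least $b$. To see this, extend $J$ to a $K$-set $J'$ avoiding $i$. Part (a) then gives $p(J,i)\ge g_i(J)\ge g_i(J')=b$. The claim follows for both $j\le K$ and $j\ge K$. $\square$

**Proof of Theorem 1:** *Fairness.* Let $\Phi_s$ be the length of the plan when $A_s$ is played, with $\Phi_0=0$. Let $P_i(u)$ be the integral of $x_i-r_i$ over the part $[0,u]$ of the plan. By Lemma 5(a), $P_i$ is nondecreasing with slope at most 1. By (5),

$$P_i(\Phi_s)\ge w_i\sum_h\big(1-g_i(J_h)\big)\ge d_i(s)-1,$$

because each term of the sum is nonnegative and each level requested by $i$ contributes 1.

The warm-up is fair by Lemma 2. Consider a later time at which $s$ proposals and $u$ units of the plan have been played. Then $u\ge\lfloor\Phi_s\rfloor$, so Lemma 1 gives

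$$y_i\ge Q+P_i(u)-N/2\ge Q+d_i(s)-2-N/2=d_i(s).$$

Thus (1) holds.

*Cost.* Fix $s$ and an optimal hindsight schedule. It has $F^*=\mathrm{OPT}(s)$ fairness rounds, of which $m_i^*$ contain $i$. So $m_i^*\le F^*$ and $\sum_im_i^*=KF^*$.

The stock of arm $i$ in that schedule never exceeds $w_im_i^*$. By (1), $d_i(s')-1<w_im_i^*$ for all $s'\le s$. Hence, in Algorithm 2, arm $i$ requests no level above $m_i^*$. Only levels $1,\dots,F^*$ are used, and there are at most $KF^*$ requests. By Lemma 5(b),

$$\Phi_s\le\sum_{h=1}^{F^*}\big(\Gamma+b(|J_h|-K)\big)\le\Gamma F^*.$$

The warm-up adds $O(N^2/\sigma)$ rounds, since $w_i\ge\omega>1/2$. $\square$

The function $Z$ also tells an adversary which arm to neglect next.

**Theorem 2.** *Let $N\ge2K$. For every quota vector, every $\gamma$-competitive framework, deterministic or randomized, has $\gamma\ge\Gamma$.*

*Proof.* We specify the learner by rate vectors and turn them into proposals with Algorithm 1. Its *nominal debt* $\tilde d_i$ is the running sum of $r_i-x_i$. By Lemma 1, $|d_i-\tilde d_i|\le N/2$. Let $\Lambda$ be a large integer. Terms written $O(1)$ do not depend on $\Lambda$.

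*The proposals.* Phase 0 uses $x^0$ until $\tilde d_i\le-\Lambda$ for all $i$. Each phase $j=1,\dots,K$ has a new *target* arm, and the first target is arm 1. In phase $j$:

- the current target has rate 0;
- each earlier target $k$ has rate $r_k$;
- each other arm $k$ has a rate in $[r_k,1]$.

These rates can sum to $K$, because $N-j\ge K$ and $\sigma>0$. The phase ends when its target $i$ first has $\tilde d_i\ge w_i\Lambda$. That nominal debt stays constant afterwards.

*The hindsight cost.* Insert the warm-up of Lemma 2 with $Q=N/2+1$ at the start, and insert $\Lambda$ copies of the set of targets after phase 0. A target gains $w_i\Lambda$ in stock, and its nominal debt never exceeds $w_i\Lambda+1$. Any other arm loses at most $\Lambda$ in stock, and its nominal debt stays at most $-\Lambda$. The warm-up covers the remaining errors, so $\mathrm{OPT}\le\Lambda+O(1)$.

*The online cost.* Suppose the targets so far form a set $J$. Let $\bar F$ and $\bar y$ be the expected number of fairness rounds and the expected stock when the last proposal of this phase is played. They do not depend on later targets. Put

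$$G=W\Lambda-\sigma\bar F=\sum_i(w_i\Lambda-\bar y_i).$$

By (1), $\bar y_i\ge w_i\Lambda-O(1)$ for $i\in J$. Thus

$$G\le\sum_{i\notin J}(w_i\Lambda-\bar y_i)+O(1). \tag{9}$$

After phase 1, the bound $\bar y_1\le w_1\bar F$ gives $\bar F\ge\Lambda-O(1)$, and so $G\le M\Lambda+O(1)$.

Now let $1\le|J|<K$. Write $G^{(i)}$ for the value of $G$ after the next phase if its target is $i$. That phase must raise the expected stock of $i$ to at least $w_i\Lambda-O(1)$. A fairness round adds at most $w_i$ to this stock, so

$$w_iG^{(i)}\le w_iG-\sigma(w_i\Lambda-\bar y_i)+O(1).$$

Summing over $i\notin J$ and using (9) and then (2), we obtain

$$\sum_{i\notin J}w_iG^{(i)}\le a(J)G+O(1)=\frac{G}{Z(J)}\sum_{i\notin J}w_iZ(J+i)+O(1).$$

Some $i$ therefore satisfies $G^{(i)}/Z(J+i)\le G/Z(J)+O(1)$. Make it the next target. This choice uses only expectations, so the resulting sequence of proposals is fixed in advance.

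After phase $K$ we have $Z(J)=1$, and hence $G\le M\Lambda/Z^*+O(1)$. This says that $\bar F\ge\Gamma\Lambda-O(1)$. Letting $\Lambda\to\infty$ gives $\gamma\ge\Gamma$. $\square$

We now turn to rewards. Let them lie in $[0,1]$, with mean $f(S)$ for the set $S$. The *$\beta$-regret* at time $T$ is $\beta T\max_Sf(S)$ minus the expected total reward.

**Theorem 3.** *Assume Condition (C). If the learner has $\beta$-regret at most $L(T)$, then `Stock-CMAB` has $\beta$-regret at most*

$$L(T)+\Gamma\,\mathbb E[\mathrm{OPT}(T)]+O(N^2/\sigma).$$

*Proof.* Continue the process until $A_T$ is played. The first $T$ rounds contain all but at most $F(T)$ of $A_1,\dots,A_T$. Their expected reward is thus at least $\mathbb E\sum_{s\le T}f(A_s)-\mathbb E[F(T)]$. Now apply the learner's guarantee and Theorem 1. $\square$

## 7 DISCUSSION AND APPLICATION

*Size of the ratio.* By (2), $Z(J)$ is $1+\sigma/a(J)$ times a weighted average of the values $Z(J+i)$. For $N\ge2K$ this gives

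$$\Big(1+\frac\sigma M\Big)^{K-1}\le Z^*\le\Big(1+\frac\sigma{N-2K+1}\Big)^{K-1}. \tag{10}$$

Table 1 follows from (2) and (10). The maximum over $\lambda$ in its last row is about $0.638\sqrt{N/(1-\rho)}$.

**Table 1: The optimal ratio in special cases of Condition (C).**

| Setting | $\Gamma$ |
|---|---|
| $K=2$ | $1+(N-2)/(W-w_1)$ |
| Equal quotas $r$, with $\nu=\frac{K-Nr}{1-r}$ | $\frac N\nu\big(1-\prod_{j=0}^{K-1}(1-\frac\nu{N-j})\big)$ |
| All quotas tending to 0 | $\frac NK\big(1-\binom{N-K}K/\binom NK\big)$ |
| $N=20$, $K=5$, $r_i=0.1$ | $\approx3.86$ |
| $K\sim\lambda\sqrt N$, $\ \sum_ir_i/K\to\rho<1$ | $\sim\frac{1-e^{-(1-\rho)\lambda^2}}{(1-\rho)\lambda}\sqrt N$ |

*Other parameters.* Outside Condition (C), we obtain bounds rather than the exact value.

**Proposition 1.** *Every quota vector admits a $(1+M/\sigma)$-competitive framework. If $\sigma\ge1$, it also admits a $K$-competitive one.*

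*Proof.* For the first claim, let the first request at a level fill it for all arms in time $W/\sigma$. For the second, let each request fill only its own gap in time 1. Both rules satisfy Lemma 5(a). The proof of Theorem 1 then gives fairness, with at most $\mathrm{OPT}$ levels and at most $K\cdot\mathrm{OPT}$ requests. $\square$

By (10), $Z^*\ge1+(K-1)\sigma/M$, and so $\Gamma\ge1+\frac12\min\{K-1,M/\sigma\}$. The optimal ratio is therefore between $\Gamma$ and $2\Gamma$ whenever $N\ge2K$ and $\sigma\ge1$. For $N\ge3K$, the upper bound in (10) also gives $\Gamma<2K$, so $\Gamma=\Theta(\min\{K,N/\sigma\})$.

The quotas of [12] have $\sigma>K/2$. For these quotas and $N/3<K\le N/2$, Theorem 2 and Proposition 1 differ by at most $M/(\sigma Z^*)\le4(4/5)^{K-1}$. For $K>N/2$, the optimal ratio is below 3.

**Remark 1.** A learner that settles on one set has linear $\mathrm{OPT}$, and a fixed timetable may then be cheaper than `Stock-CMAB`. The two can be combined. Following any rate vector $x\ge r/\eta$ for time $\eta s/(1-\eta)$ creates stock at least $r_is\ge d_i(s)$. Fix $\varepsilon\in(0,1)$ and let

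$$\Psi_s=\min\Big\{\frac{\Phi_s}{1-\varepsilon},\ \frac{\eta s}{\varepsilon(1-\eta)}\Big\}.$$

Before playing $A_s$, advance our plan to time $(1-\varepsilon)\Psi_s$ and the fixed plan to time $\varepsilon\Psi_s$, rounding the merged plan as before. One of the two covers all current debts, and neither lowers any planned stock. The schedule is therefore fair, and it uses at most $\Psi_s+O(N^2/\sigma)$ fairness rounds.

## 8 COMPARISON WITH EXISTING RULES

`Fair-CMAB` has no finite competitive ratio, since it takes a fraction $\eta$ of the rounds even from a learner that is already fair.

`Fair-CMAB`-delayed [12] is a more promising candidate. It inserts a round only when some surplus is negative, and it then pulls the $K$ arms of least surplus. However, the learner can steer its spare places to arms that do not need them. We fix any deterministic way of breaking ties.

**Theorem 4.** *Let $N\ge2K$, and suppose some set $R$ of $N-K+1$ arms has $r(R)\ge1$. Then no constants $\gamma,B$ make `Fair-CMAB`-delayed satisfy $F(s)\le\gamma\,\mathrm{OPT}(s)+B$ on all sequences of proposals.*

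The hypothesis holds for $N=20$, $K=5$ and $r_i=0.1$, which is within the range of [12].

*Proof.* Suppose such constants exist, and describe the learner by rates as in Theorem 2. If all nominal debts stay at most $Q$, then $\mathrm{OPT}$ is bounded by Lemmas 1 and 2. The number of fairness rounds, and hence every $|y_i|$, is then at most a constant $C_Q$.

Put $Q=C_0+N$ and $H=C_{Q+1}+N$. Our learner keeps all nominal debts at most $Q+1$. The surplus of each arm $i$ is therefore always within less than $H$ of $-\tilde d_i$.

First use $x^0$ until every nominal debt is at most $-H$. So far no nominal debt has been positive, so all stocks are at most $C_0$. From now on, give each of the $K-1$ arms $i\notin R$ the rate $r_i$. Their surpluses stay in $(0,H')$ for some constant $H'$.

To *refill*, give each $i\in R$ the rate $r_i+\sigma w_i/w(R)$. This is at most 1, because $w(R)-\sigma=a([N]\setminus R)>0$. Refill until $\tilde d_i\le-H-H'$ throughout $R$. All surpluses are positive during this step, so no fairness round occurs.

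Now repeat the following cycle.

1. Choose $j\in R$ of least stock.
2. Give $j$ rate 0, and every other $i\in R$ a rate in $[r_i,1]$, until $\tilde d_j\ge Q$. Such rates exist because $N-K\ge K$.
3. Refill until $\tilde d_j\le-H-H'$.

During a cycle, only $j$ can have negative surplus, and the other arms of $R$ have surplus above $H'$. Any fairness round therefore pulls $j$ and the $K-1$ arms outside $R$. It changes $y(R)$ by $1-r(R)\le0$. The average stock on $R$ thus stays at most $C_0$, and each cycle begins with $y_j\le C_0$.

If step 2 ends without a fairness round, the surplus of $j$ is at most $C_0-Q+N/2<0$, which triggers one. Every cycle therefore contains a fairness round. This contradicts the bound $C_{Q+1}$. $\square$

## 9 CONCLUSION AND FUTURE WORK

Under Condition (C), we have determined exactly how many more interruptions online fairness needs than hindsight does. One function of a race between exponential clocks gives both the optimal framework and the hardest learner. The framework allocates spare places according to the largest debts the arms have ever had. Allocating them to the arms of least current surplus can fail badly.

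The exact ratio remains open for quotas above $(K-1)/(N-1)$, for unequal quotas with $N/3<K\le N/2$, and for $K>N/2$. It would also be interesting to find the corresponding formula when the actions are the bases of a matroid.
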